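# A Short Proof of the Learning Bound for Bilevel Conformal Training via Score Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal training fits a classifier so that its conformal prediction sets are small. The Direct Prediction Set Minimization (DPSM) method of Shi et al. (2025) evaluates a smoothed set size at a threshold learned by quantile regression. Their main theorem bounds the error of this loss by $\tilde O(1/\sqrt n)$ with $n$ training samples. Most of their proof estimates the distance from the learned threshold to the true quantile, by way of two auxiliary quantile problems. This paper gives a shorter proof that omits this estimate. The key observation is that only $\tilde O(\sqrt n)$ training scores lie between the two thresholds, so it suffices to add up the increments of the loss across those scores. The proof needs no lemma other than Hoeffding's inequality. It gives explicit constants for every $n$, allows ties, and uses only the upper half of the original bi-Lipschitz assumption.

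## 1. Introduction

Conformal prediction (CP) turns the scores of a classifier into a set of labels that contains the true label with a prescribed probability (Vovk et al., 2005). Such a set is informative only when it is small, so conformal training adds a measure of set size to the training objective (Stutz et al., 2022; Einbinder et al., 2022). This measure depends on an unknown quantile of the scores.

DPSM (Shi et al., 2025) learns the quantile in the lower level of a bilevel problem. Its main guarantee, Theorem 4.1 of that paper, is a learning bound of $\tilde O(1/\sqrt n)$ that does not involve the batch size. However, the proof passes from a count of scores to shifted quantile levels, then to ranks, then to a distance between thresholds, and finally to the loss. This raises the question we study: *can the bound be read directly from the count?*

We show that it can. Up to sampling error, the true quantile satisfies the same pair of counting inequalities as the learned threshold. Subtracting one pair from the other bounds the number of scores between the two thresholds, and the theorem follows by telescoping.

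**Contributions.**

- We give a self-contained three-step proof of the DPSM learning bound, with explicit constants and under weaker hypotheses (Theorem 4.1).
- We show that the same steps give a data-dependent bound for any bounded monotone size measure, including the unsmoothed set size (Corollary 4.3).

## 2. Related Work

**Conformal Training** methods such as ConfTr (Stutz et al., 2022) and the uncertainty-aware method of Einbinder et al. (2022) calibrate on mini-batches. Noorani et al. (2024) reduce the variance of the resulting gradients, and Jia et al. (2025) replace the smoothed set size by a rank-weighted loss. The closest work is Shi et al. (2025), to whom the formulation and the theorem are due. We keep their decomposition of the error at the true quantile, and we concentrate the same two kinds of sample average. We know of no later proof of their theorem.

**Efficiency of CP** has been analyzed through the expected size of split conformal sets (Dhillon et al., 2023) and through oracle inequalities. Chen et al. (2026) control the threshold error with a density lower bound and transfer it to a Lipschitz loss. Wu et al. (2026) use monotonicity of set size in the threshold in their finite-sample bounds.

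**Sample Quantiles** are a classical subject, and our ingredients come from it. The binomial count of observations below a population quantile underlies distribution-free confidence intervals (Thompson, 1936) and the Bahadur representation (Bahadur, 1966). Applying Hoeffding's inequality to such counts is standard (Serfling, 1980, Section 2.3.2). The counting form of the optimality condition for the pinball loss appears in Koenker and Bassett (1978), and we rederive it in one line.

Our goal is to combine these facts so that no concentration bound for the learned quantile is needed.

## 3. Background and Motivation

**Notations.** Let $(X_i,Y_i)_{i=1}^n$ be i.i.d. copies of $(X,Y)$, with labels in $\{1,\dots,K\}$. Fix a classifier $f$ with real-valued non-conformity score $S_f$. Any auxiliary randomness in the score is included in $X$. Write $S=S_f(X,Y)$ and $S_i=S_f(X_i,Y_i)$, and let $S_{(1)}\le\dots\le S_{(n)}$ be the sorted scores. For $\alpha,\delta\in(0,1)$, put

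$$
p=1-\alpha,\qquad a=\min\{p,1-p\},\qquad \varepsilon=\sqrt{\frac{\log(4/\delta)}{2n}} .
$$

The notation $\tilde O$ hides logarithmic factors.

**Conformal Loss.** The true quantile is $Q=\min\{t:\mathbb P(S\le t)\ge p\}$. With $\sigma(u)=1/(1+e^{-u})$ and a temperature $\tau>0$, the smoothed set size at threshold $t$ and its averages are

$$
h(x,t)=\sum_{y=1}^K\sigma\Big(\frac{t-S_f(x,y)}{\tau}\Big),\qquad
\ell(t)=\mathbb E\,h(X,t),\qquad
\widehat\ell(t)=\frac1n\sum_{i=1}^n h(X_i,t).
$$

The function $h$ takes values in $[0,K]$ and is nondecreasing in $t$. The population conformal loss is $\mathcal L_c(f)=\ell(Q)$.

**Bilevel Conformal Training.** The lower level of DPSM minimizes the pinball loss

$$
R(t)=\sum_{i=1}^n\big[p\,(S_i-t)_+ +(1-p)\,(t-S_i)_+\big].
$$

Its set of minimizers $\mathcal U(f)$ is a nonempty compact interval. The loss used by DPSM is

$$
\bar{\mathcal L}_c^{\mathrm{DM}}(f)=\min_{q\in\mathcal U(f)}\widehat\ell(q).
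$$

Shi et al. assume that there are no ties and that $L_1|j-k|/n\le|S_{(j)}-S_{(k)}|\le L_2|j-k|/n$ for all $j,k$. We need only the following consequence.

**Assumption 3.1** (Bounded gaps). $S_{(j+1)}-S_{(j)}\le L_2/n$ for $1\le j<n$.

**Remark 3.2.** Like the original assumption, this is a property of the observed sample. We construct one event of probability at least $1-\delta$ on which the assumption implies the bound. The event does not depend on $L_2$, so $L_2$ may be fixed in advance or computed from the data.

The original proof rests on three lemmas (Shi et al., 2025, Appendix C). The main one bounds $|q-Q|$ for $q\in\mathcal U(f)$. It applies a Chernoff bound, introduces two shifted levels $\alpha'$ and $\alpha''$, and places $Q$ between pinball minimizers at those levels. It then converts the levels into rounded ranks. This is the part of the argument that we remove.

## 4. Learning Bound via Score Counting

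We first state the learning bound and explain why it holds. We then give two further results. Complete proofs are in Appendices A and B.

### 4.1 Counting Argument and Learning Bound

**Theorem 4.1** (Learning bound of DPSM). *Fix any classifier $f$ and any $n\ge1$. With probability at least $1-\delta$, if Assumption 3.1 holds, then every $q\in\mathcal U(f)$ satisfies*

$$
|\widehat\ell(q)-\mathcal L_c(f)|\;\le\;\frac{K\varepsilon}{a}+\frac{KL_2}{4\tau}\Big(\varepsilon+\frac1n\Big). \tag{1}
$$

*When $\varepsilon<a$, the term $K\varepsilon/a$ can be replaced by $K\varepsilon$. In particular,*

$$
|\bar{\mathcal L}_c^{\mathrm{DM}}(f)-\mathcal L_c(f)|\le\tilde O(1/\sqrt n).
$$

The key idea is that the slope of $R$ rises by one at each score. At $Q$ the slope is within $n\varepsilon$ of zero, and at a minimizer $q$ it reaches or crosses zero. Hence at most $n\varepsilon$ scores lie strictly between $Q$ and $q$. Across each gap between scores, $\widehat\ell$ rises by at most $KL_2/(4\tau n)$.

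**Remark 4.2.** The last display is the full conclusion of Theorem 4.1 of Shi et al., obtained without $L_1$ and without excluding ties. As in their theorem and proof, $f$ is fixed before the sample is drawn, and no uniformity over a hypothesis class is asserted. Their Theorem 3.5 on mini-batch methods is a separate result, which we neither use nor reprove.

### 4.2 Monotone Size Measures and the Gap Assumption

The sigmoid and Assumption 3.1 enter only at the end of the proof, where they bound the largest increment

$$
D=\max_{1\le j<n}\big[\widehat\ell(S_{(j+1)})-\widehat\ell(S_{(j)})\big]. \tag{2}
$$

Stopping before that point gives the following result.

**Corollary 4.3** (Bound without smoothness). *Replace $h$ by any fixed measurable function with values in $[0,K]$ that is nondecreasing in $t$. If $\varepsilon<a$, then with probability at least $1-\delta$, every $q\in\mathcal U(f)$ satisfies*

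$$
|\widehat\ell(q)-\ell(Q)|\le K\varepsilon+(n\varepsilon+1)D .
$$

**Remark 4.4.** The right-hand side can be computed from the sample. The corollary covers the exact set size $h(x,t)=\#\{y:S_f(x,y)\le t\}$, for which a Lipschitz argument is unavailable.

For completeness, we also record a standard estimate on spacings. It shows that Assumption 3.1 holds with a logarithmic $L_2$ under a familiar population condition.

**Proposition 4.5** (Sufficient condition for bounded gaps). *Suppose that $n\ge2$ and that $S$ is supported on an interval on which it has density at least $c>0$. Then Assumption 3.1 holds with $L_2=2\log(n/\delta)/c$ with probability at least $1-\delta$.*

## 5. Conclusion

This paper gave a short proof of the DPSM learning bound. Hoeffding's inequality at the true quantile and the optimality condition of the pinball loss limit the number of scores between the true and learned thresholds. Summing the increments of the loss over those scores gives the $\tilde O(1/\sqrt n)$ rate.

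## Impact Statement

This work is theoretical. It makes an existing guarantee easier to verify and introduces no new algorithm or data.

## A. Proof for Theorem 4.1

We use one external result (Hoeffding, 1963). If $\bar Z$ is the average of $n$ i.i.d. variables with values in $[0,M]$, then each of the events $\bar Z-\mathbb E\bar Z>M\varepsilon$ and $\mathbb E\bar Z-\bar Z>M\varepsilon$ has probability at most $e^{-2n\varepsilon^2}=\delta/4$.

*Proof (of Theorem 4.1).* If $\varepsilon\ge a$, then (1) holds because both losses lie in $[0,K]$. So assume $\varepsilon<a$. Write

$$
N(t)=\#\{i:S_i\le t\},\qquad N^-(t)=\#\{i:S_i<t\}.
$$

**Step 1: Concentrate at $Q$.** The point $Q$ is not random, and $\mathbb P(S<Q)\le p\le\mathbb P(S\le Q)$. By four one-sided Hoeffding bounds, with probability at least $1-\delta$,

$$
N^-(Q)-n\varepsilon\le np\le N(Q)+n\varepsilon,\qquad |\widehat\ell(Q)-\ell(Q)|\le K\varepsilon. \tag{3}
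$$

Fix a sample satisfying (3), and any $q\in\mathcal U(f)$.

**Step 2: Count.** The left and right derivatives of $R$ at $q$ are $N^-(q)-np$ and $N(q)-np$. Since $q$ is a minimizer,

$$
N^-(q)\le np\le N(q). \tag{4}
$$

The number of scores strictly between $q$ and $Q$ is $N^-(q)-N(Q)$ if $Q<q$, and $N^-(Q)-N(q)$ if $q<Q$. By (3) and (4), it is at most $n\varepsilon$.

**Step 3: Telescope.** Since $\varepsilon<a$, (3) and (4) give $N(t)>0$ and $N^-(t)<n$ for both $t=q$ and $t=Q$. Thus both points lie in $[S_{(1)},S_{(n)}]$. The scores therefore cut the interval between $q$ and $Q$ into at most $n\varepsilon+1$ pieces, each contained in some $[S_{(j)},S_{(j+1)}]$. On each piece the nondecreasing function $\widehat\ell$ rises by at most the quantity $D$ in (2). Hence

$$
|\widehat\ell(q)-\ell(Q)|\le|\widehat\ell(Q)-\ell(Q)|+|\widehat\ell(q)-\widehat\ell(Q)|\le K\varepsilon+(n\varepsilon+1)D. \tag{5}
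$$

Finally, $\sigma'=\sigma(1-\sigma)\le1/4$, so $\widehat\ell$ has slope at most $K/(4\tau)$. Assumption 3.1 then gives $D\le KL_2/(4\tau n)$. Substituting into (5) proves (1) with first term $K\varepsilon\le K\varepsilon/a$. Choosing $q$ to minimize $\widehat\ell$ over $\mathcal U(f)$ gives the bound for $\bar{\mathcal L}_c^{\mathrm{DM}}(f)$. ∎

## B. Proofs for Results in Section 4.2

*Proof (of Corollary 4.3).* The derivation of (5) used only that $h$ takes values in $[0,K]$ and is nondecreasing in $t$. ∎

*Proof (of Proposition 4.5).* Suppose some gap exceeds $x>0$. Then for some $i$, the interval $(S_i,S_i+x]$ lies in the support and contains no score. Given $S_i$, this has probability at most $e^{-cx(n-1)}$, because each of the other $n-1$ scores falls in such an interval independently with probability at least $cx$. A union bound over $i$ gives failure probability at most $ne^{-cx(n-1)}$. This is at most $\delta$ for $x=2\log(n/\delta)/(cn)$, since $2(n-1)\ge n$. ∎
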